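# How Many Outliers Can a Multidimensional Diffusion Tolerate? Rates and Breakdown Thresholds under Huber Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d$-dimensional diffusion with constant nondegenerate diffusion matrix $\Sigma$ and unknown Lipschitz drift is sampled $n$ times on $[0,1]$. Each observation is kept with known probability $p$ and is otherwise replaced by an independent draw from an arbitrary unknown law. We prove that $\Sigma$ can be estimated uniformly consistently if and only if $np^2\to\infty$ when $d=1$, and if and only if $np^{1+2/d}\log n\to\infty$ when $d\ge2$. Thus all but a vanishing fraction of the data may be outliers. The minimax error in probability, truncated at one, has order $(np)^{-1/2}+(np^2)^{-1}$ for $d=1$. For $d\ge2$ it has order $(np)^{-1/2}\exp\{\Theta(1/(np^{1+2/d}))\}$, with the constant in the exponent left undetermined.

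For the drift we take $d\ge2$, an ergodic model linear in its parameter, outliers with bounded conditional densities, and a horizon growing more slowly than a small power of the sampling frequency $1/h$. Fully efficient estimation is then possible once $p^{1+2/d}h^{-1}\log(1/h)$ exceeds a constant. If this quantity tends to zero, the usual rate is lost even for an Ornstein–Uhlenbeck process.

## 1 Introduction

High-frequency records often contain observations unrelated to the process under study, and a single one can ruin a Gaussian quasi-likelihood estimator. Barick (2026) therefore proposes the minimum density power divergence estimator (MDPDE) for multidimensional diffusions with constant diffusion matrix. The theorems of that paper concern uncontaminated data. Robustness is supported by simulations in which up to 20% of the observations, chosen at random, are perturbed.

This leaves a basic question open. How much random contamination can inference for a diffusion survive, and at what cost in accuracy? For independent Gaussian data, a fixed outlier fraction already rules out uniform consistency. A diffusion is different, because its genuine observations lie on one continuous path.

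We answer the question in Huber's model, where the outliers are independent draws from an arbitrary unknown law. Let $p$ be the probability of a genuine observation, or *inlier*. For $n$ observations on $[0,1]$, our results on $\Sigma$ are as follows.

| | $d=1$ | $d\ge2$ |
|---|---|---|
| Uniform consistency is possible iff | $p\gg n^{-1/2}$ | $p\gg(n\log n)^{-d/(d+2)}$ |
| The oracle rate $(np)^{-1/2}$ is attainable iff | $p\gtrsim n^{-1/3}$ | $p\gtrsim n^{-d/(d+2)}$ |

The oracle is told which observations are inliers, and the second row assumes $np\to\infty$. Tolerance to outliers thus increases with the dimension. For $d\ge2$ the same logarithmic threshold governs efficient drift estimation, under the additional model and horizon restrictions of Theorem 4.

A heuristic explains the exponents. With sampling step $h$, successive inliers are about $1/p$ steps and a distance $\sqrt{h/p}$ apart. A window of that size contains about $\mu^{-d/2}$ outliers, where
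$$\mu=p^{1+2/d}/h .$$
The path is therefore visible when $\mu$ is large. When $\mu$ is small and $d\ge2$, each of about $\log(1/h)$ time scales still carries evidence of order $\mu$. The main difficulties are to collect all of this evidence, and to estimate without bias although individual inliers cannot be recognized.

Section 2 surveys earlier work. Section 3 gives the model, the estimator and the theorems, and Section 4 concludes. All proofs are in the Appendix.

## 2 Literature Survey

The contamination model is due to Huber (1964). For independent Gaussian vectors of fixed dimension and a small outlier fraction $\epsilon$, the minimax error for the covariance has order $n^{-1/2}+\epsilon$ (Chen, Gao and Ren, 2018).

The MDPDE of Basu et al. (1998) was developed for scalar diffusions by Lee and Song (2013) and for multidimensional ones by Barick (2026). Nakagawa and Shimizu (2026) use the $\gamma$-divergence. Eguchi and Masuda (2025) prove asymptotic mixed normality of robust volatility estimators under actual contamination, consisting of finitely many jumps and spikes. Lecestre (2023) studies robust estimation for ergodic Markov processes. We know of no earlier minimax theory for diffusion parameters when the outlier fraction tends to one.

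Finding a trajectory among false measurements is a classical tracking problem (Bar-Shalom and Fortmann, 1988). Arias-Castro et al. (2005) count the random points that a regular curve can pass through. Kim and Lamacraft (2024) and McCulloch and Nahum (2026) study a random walker in Gaussian-noise images by methods of statistical physics. They represent the likelihood as a directed polymer partition function, as we do.

The closest mathematical work is Berger, Chong and Lacoin (2023), on the heat equation with multiplicative Lévy noise. For $d\ge2$, their condition on the small jumps for nondegeneracy is integrability of $z^{1+2/d}|\log z|$. They show that it is necessary for $d=2$, and necessary up to iterated logarithms for $d\ge3$. The critical exponent and its logarithm thus already appear there, and Lemma A.3 adapts their use of $L^q$ bounds on a chaos expansion. Our block length for $d=1$ is the familiar fourth-power scale of one-dimensional polymers (Lacoin, 2010). These two papers do not address parameter estimation. Our detection argument, Lemma A.2, loses no iterated logarithm and survives the deletion of any half of the path. The latter property lets us treat arbitrary outlier laws.

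We also borrow exponential weighting over sequences of experts (Cesa-Bianchi and Lugosi, 2006) and estimation by normalized weighted moments (Windham, 1995; Fujisawa and Eguchi, 2008).

## 3 Estimation for a Heavily Contaminated Diffusion Process

### 3.1 The contamination model

Let
$$dX_t=a(X_t)\,dt+\Sigma^{1/2}dW_t$$
in $\mathbb R^d$, with $X_0$ independent of the Brownian motion $W$. Put $t_i=ih$ and $T=nh$. We observe
$$Y_i=\xi_iX_{t_i}+(1-\xi_i)O_i,\qquad i=1,\dots,n,$$
where the $\xi_i$ are i.i.d. Bernoulli$(p)$ and independent of $(X,O)$. Fix $\kappa\ge2$ and let $\mathcal S=\{\Sigma:\kappa^{-1}I\le\Sigma\le\kappa I\}$.

**Assumption 3.1 (fixed horizon).** We have $h=1/n$, and:

- (A1) $\Sigma\in\mathcal S$, $|X_0|\le\kappa$, $|a(0)|\le\kappa$, and $a$ is $\kappa$-Lipschitz.
- (A2) The $O_i$ are i.i.d. with an arbitrary law $G$ and are independent of $X$.

Let $\mathcal P_{n,p}$ be the class of all such models. The drift, the law of $X_0$ and $G$ are unknown. The law $G$ may be singular and may change with $n$.

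### 3.2 Estimation and Main Results

**Cubes and boxes.** A *scale* is a power of four, $k\ge1$. A *cube of scale $k$* is a half-open cell of the grid $\sqrt{kh}\,\mathbb Z^d$. A *block* is a run of $K$ consecutive indices, where $K$ is a scale. For $k\le K$, cut the block into runs of length $k$. A *box of scale $k$* is the product of one such run and one cube of scale $k$. Boxes of different scales are nested. Put $\ell=\sqrt{Kh}$, call the cubes of scale $K$ *top cubes*, and label them by $z\in\mathbb Z^d$.

For $d=1$ only the scale $K$ is used. For $d\ge2$ we take $K=k_04^L$, where $L$ and $k_0\ge4^L$ are powers of four. We then use the scales $k_04^x$ for integers $|x|\le L$, and call $x$ the *height*.

**Clusters ($d\ge2$).** A level-0 cluster is a single point $(i,y)$, and its score is $0$. A level-$(s+1)$ cluster consists of an ordered pair of disjoint level-$s$ clusters and a height $x$, such that all their points lie in one box of height $x$. Its score is the sum of the two scores minus $x$.

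Let $r=2^{s_*}$ be the smallest power of two with $r\ge(\log_4L)^2$. Given a constant $A\ge1$, put
$$c_0=2^{-19}/A,\qquad y_0=c_0L/8,\qquad \sigma_*=L+\lfloor\log_4(y_0^r/L^5)\rfloor .$$
A *witness* is a level-$s_*$ cluster with score at least $\sigma_*$.

**The estimator.** Let $m=\lfloor n/4\rfloor$ and $B=\lfloor m/K\rfloor$. Let $I_1,\dots,I_B$ be the consecutive blocks following index $3m$. The tuning constants are specified in the proof of Theorem 1.

1. *Masking.* A cube $D$ of a scale in use is *heavy* if it contains more than $mM\operatorname{vol}(D)/2$ of $Y_1,\dots,Y_m$. Let $\mathcal E$ be the complement of the union of the heavy cubes.

2. *Flagging.* For $d\ge2$, set $F_b(z)=1$ if the points $(i,Y_i)$ with $i\in I_b$ and $Y_i\in z\cap\mathcal E$ contain a witness. For $d=1$, set $F_b(z)=1$ if $z$ is not heavy and
$$\sum_{i\in I_b}\big(1\{Y_i\in z\}-1\{Y_{i-m}\in z\}\big)\ge Kp/(4A).$$
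Otherwise set $F_b(z)=0$.

3. *Tracking.* Let $\pi(z)\propto e^{-|z|_1}$ be a probability on $\mathbb Z^d$. Put $w_1=\pi$ and
$$w_{b+1}=\pi*\frac{w_b(1+\theta F_b)}{Z_b},\qquad Z_b=\sum_zw_b(z)\{1+\theta F_b(z)\}.$$
Set $\chi_b(x)=0$ if a heavy top cube is within distance $\ell$ of $x$. Otherwise set $\chi_b(x)=w_b\{z:\operatorname{dist}(x,z)\le R\ell\}$.

4. *Weighted moments.* Let $\psi(u)=(1,uu^\top)1\{|u|\le1\}$, and let $I_b^-,I_b^+$ be the first and second halves of $I_b$. Define
$$U_b=\sum_{i\in I_b^-}\sum_{j\in I_b^+}\iint\chi_b(x)\,\psi\Big(\frac{y-x}{\sqrt{(j-i)h}}\Big)(\delta_{Y_i}-\delta_{Y_{i-2m}})(dx)\,(\delta_{Y_j}-\delta_{Y_{j-m}})(dy).$$
Write $\sum_bU_b=(U^{(0)},U^{(1)})$. Put $\Phi(\Sigma)=\mathbb E[ZZ^\top\mid|Z|\le1]$ for $Z\sim N(0,\Sigma)$. Let $\hat\Sigma$ minimize $\|\Phi(\cdot)-U^{(1)}/U^{(0)}\|$ over $\mathcal S$, with $\hat\Sigma=I$ if $U^{(0)}\le0$.

The differences of point masses cancel $G$ in expectation. The weight $\chi_b$ uses only the past, so tracking errors do not distort the law of the next increment.

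For $c>0$, and with $\mu=np^{1+2/d}$, define
$$\rho(c)=\begin{cases}(np)^{-1/2}+(np^2)^{-1},&d=1,\\ (np)^{-1/2}e^{c/\mu},&d\ge2.\end{cases}$$

**Theorem 1 (Upper bound).** For each $\eta\in(0,1)$ there is $C=C(d,\kappa,\eta)$ such that, for all $n$ and $p\in(0,1]$, an estimator depending only on the data and on $(n,p,d,\kappa,\eta)$ satisfies
$$\sup_{\mathcal P_{n,p}}\mathbb P\big(\|\hat\Sigma-\Sigma\|>C\rho(C)\big)\le\eta .$$

**Theorem 2 (Lower bound).** There is $c=c(d)>0$ such that, for all $n$ and $p$, every estimator satisfies
$$\sup_{\mathcal P_{n,p}}\mathbb P\big(\|\hat\Sigma-\Sigma\|\ge c\min\{1,\rho(c)\}\big)\ge\tfrac14 .$$

The next statement follows directly from these two bounds.

**Corollary 1 (Oracle rate).** Suppose $np_n\to\infty$. The rate $(np_n)^{-1/2}$ is attainable over $\mathcal P_{n,p_n}$ at every fixed confidence level if and only if $\liminf np_n^{1+2/d}>0$.

Although the constants in the exponent differ between Theorems 1 and 2, the condition for consistency is exact.

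**Theorem 3 (Breakdown threshold).** Estimators of $\Sigma$ that are consistent uniformly over $\mathcal P_{n,p_n}$ exist if and only if
$$np_n^2\to\infty\quad(d=1),\qquad\qquad np_n^{1+2/d}\log n\to\infty\quad(d\ge2).$$

**Remark 1.** Let $d\ge3$ and $p=n^{-d/(d+2)}$. Then $np^2\to0$, so with probability tending to one, every increment $Y_i-Y_{i-1}$ used by the MDPDE involves an outlier. The oracle rate is nevertheless attainable.

We now turn to the drift, which requires a growing horizon.

**Assumption 3.2 (growing horizon).** We have $d\ge2$, $h\to0$, $T\to\infty$, and:

- (B1) $\Sigma\in\mathcal S$ is unknown, and $a(x)=a_0(x)+a_1(x)\beta$ with known globally Lipschitz $a_0$ and matrix-valued $a_1$.
- (B2) $X$ is ergodic with invariant law $\pi_0$, $\sup_t\mathbb E|X_t|^j<\infty$ for all $j$, and $\mathcal B=\int a_1^\top\Sigma^{-1}a_1\,d\pi_0$ is positive definite.
- (B3) Given $X$, the $O_i$ are independent and have densities bounded by a known constant $M$.

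**Example 1.** Stable Ornstein–Uhlenbeck processes with a fixed or stationary start satisfy (B1) and (B2). Condition (B3) allows the additive Gaussian outliers used by Barick (2026).

**Theorem 4 (Efficient drift estimation).** Let Assumption 3.2 hold, and suppose $Th^\gamma\to0$ for some $\gamma\in(0,1/(d+2))$. There is $C_*=C_*(d,\kappa,M,\gamma)$ with the following property. If $\mu\log(1/h)\ge C_*$, then there are estimators $\hat X$ and $\hat\beta$, not using $p$, such that
$$\mathbb P\Big(\sup_{t\le T}|\hat X_t-X_t|\le h^\gamma\Big)\to1,\qquad \sqrt T(\hat\beta-\beta)\Rightarrow N(0,\mathcal B^{-1}).$$
Moreover, $\hat\beta$ differs by $o_P(T^{-1/2})$ from the maximum likelihood estimator based on the uncontaminated continuous path.

**Theorem 5 (Sharpness for the drift).** Let $d\ge2$, let $X$ be the stationary solution of $dX_t=(\beta-X_t)dt+dW_t$, and let the $O_i$ be i.i.d. $N(0,I)$, independent of $X$. Suppose $h\to0$, $T\to\infty$ and $\mu\log(1/h)\to0$. Then, for every $u\in\mathbb R^d$, the total variation distance between the laws of the data under $\beta=0$ and $\beta=u/\sqrt T$ tends to zero. In particular, no estimator is $\sqrt T$-consistent uniformly near $0$.

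## 4 Conclusion

Under Huber contamination, the diffusion matrix remains estimable until the inlier probability falls to order $n^{-1/2}$ for $d=1$, or $(n\log n)^{-d/(d+2)}$ for $d\ge2$. Under the conditions of Theorem 4, contamination has no first-order cost for the drift.

Several limitations remain. The best constant in the exponent of $\rho$ is unknown. The estimator of $\Sigma$ is tuned with $p$, and Theorem 4 restricts the horizon. Our constants are large, so the procedures establish what is attainable and have not been evaluated numerically.

## A Appendix

### A1 Proof of Theorems

The three lemmas used below are proved in Section A2. Unnumbered constants $c,C$ may change from line to line.

#### A1.1 Proof of Theorem 1 (Upper bound)

**Step 1: reductions and tuning.** By Girsanov's theorem and (A1), the model $\mathbb P_a$ has relative entropy at most $C(d,\kappa)$ with respect to the driftless model $\mathbb P_0$. Hence every event $E$ satisfies $\mathbb P_a(E)\le(C+\log2)/\log(1/\mathbb P_0(E))$. We may therefore take $a=0$, and it suffices to obtain failure probability $6\eta$.

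Any $\mathcal S$-valued estimator has error at most $\kappa$. So we may assume $C\rho(C)\le\kappa$, where the constant $C$ of the theorem is chosen last and is as large as we wish. The constants $A,\theta,R,M_0,C_2$ are chosen large, in this order.

- For $d=1$, take $M=M_0$, and let $K$ be the smallest scale with $K\ge C_2\max\{1/p,1/(np^4)\}$.
- For $d\ge2$, let $L$ be the smallest power of four with $L\ge C_2(1+1/\mu)$. Let $k_0$ be the smallest scale with $k_0\ge\max\{1/p,4^L\}$. Take $M=\max\{M_0,k_0^{-1}(k_0h)^{-d/2}\}$ and put $\lambda=Mk_0(k_0h)^{d/2}$.

For $d\ge2$, the assumption $C\rho(C)\le\kappa$ gives $np\ge4^{10dL}$. Considering the cases $k_0=4^L$ and $k_0<4/p$ separately, we obtain
$$k_0\le4^{L+1}/p,\qquad 1\le\lambda^{2/d}\le16M_0^{2/d}(1+1/\mu).\tag{1}$$
Thus Lemma A.2 applies when $C_2$ is large. Also $1/\mu\le L\le\log n$, so $np\ge n^{1/(d+2)}$ for large $n$. The smallest cubes in use satisfy $nM\operatorname{vol}(D)=n\lambda2^{-Ld}/k_0\ge\sqrt{np}$.

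In every dimension we may consequently assume the following: $n$ is large, $\ell^2=K/n$ is small, $m-K\ge n/8$, and every cube in use satisfies $nM\operatorname{vol}(D)\ge n^c$.

Let $\tau_b=(3m+(b-1)K)h$. Let $\mathcal G_b$ be generated by $(X_t)_{t\le\tau_b}$ and by those $(\xi_i,O_i)$ for which $i\le m$, or $i\in I_{b'}\cup(I_{b'}-m)\cup(I_{b'}-2m)$ with $b'<b$. Then $\mathcal E$, $w_b$ and $\chi_b$ are $\mathcal G_b$-measurable.

Let $\mathcal V_b$ be the set of top cubes visited by $X_{t_i}$, $i\in I_b$. Let $\operatorname{osc}_b$ be the oscillation of $X$ on $[\tau_b,\tau_{b+1}]$, so that $\mathbb E\operatorname{osc}_b\le C\ell$.

**Step 2: the mask.** Put $\Gamma=(1-p)G$. Let $\Omega_0$ be the event that every non-heavy cube in use satisfies $\Gamma(D)\le M\operatorname{vol}(D)$. At each scale, at most $n$ cubes violate this inequality. By Chernoff's bound, each of them is heavy except with probability $\exp\{-mM\operatorname{vol}(D)/8\}$. Hence $\mathbb P(\Omega_0^c)\le\eta$. On $\Omega_0$, all cubes in use satisfy
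$$\Gamma(D\cap\mathcal E)\le M\operatorname{vol}(D).\tag{2}$$

Maximal heavy cubes are disjoint, so $\operatorname{vol}(\mathcal E^c)\le2/M$. Given the first $m$ observations, $X_t$ has density at most $C$ for $t\ge\tau_1$. By Markov's inequality, at least half of the points $X_{t_i}$, $i\in I_b$, lie in $\mathcal E$, except with probability $C/M$.

**Step 3: the flags.** We claim that
$$\mathbb P(F_b(z)=1\mid X,\mathcal G_b)\le1/\theta\quad\text{on }\Omega_0\cap\{z\notin\mathcal V_b\},\tag{3}$$
$$\mathbb P(\Omega_0,\ F_b=0\text{ on }\mathcal V_b)\le\eta.\tag{4}$$

Let $d\ge2$. An unvisited cube contains only outliers, so (2) and Lemma A.2(i) give (3). For (4), condition on $X$ and $\mathcal G_b$, and apply Lemma A.2(ii) to the path points that lie in $\mathcal E$. By Lemma A.1 and Step 2, the failure probability is at most $C/A^2+C/M+e^{-L}$.

Let $d=1$. In a non-heavy cube, the difference of the two outlier counts is centered, with variance at most $2KM\ell\le2M(Kp)^2/\sqrt{C_2}$. Inliers among the $Y_{i-m}$ only lower the statistic. Chebyshev's inequality gives (3).

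For (4), Lemma A.1 and Step 2 provide, except with probability $C/A^2+C/M$, a non-heavy cube containing at least $K/(2A)$ of the points $X_{t_i}$. For this cube:

- The inliers from $I_b$ number at least $7Kp/(16A)$, except with probability $CA/C_2$.
- The difference of the outlier counts is at least $-Kp/(16A)$, except with probability $CA^2M/\sqrt{C_2}$.
- The inliers from $I_b-m$ number at most $Kp/(8A)$, except with probability $CA\ell$.

The last bound follows from Markov's inequality and $\mathbb P(|X_{t_{i-m}}-X_{\tau_b}|\le\operatorname{osc}_b+\ell)\le C\ell$. Here the difference has a bounded density and is independent of $\operatorname{osc}_b$. When the three statements hold, the cube is flagged. This proves (4).

**Step 4: the tracker.** Choose $z_b^*\in\mathcal V_b$, flagged if possible, and put $z_0^*=0$. Unrolling the recursion, with $z_0=0$, gives
$$\prod_bZ_b=\sum_{z_1,\dots,z_B}\prod_b\pi(z_b-z_{b-1})\{1+\theta F_b(z_b)\}.$$
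Keep only the term $(z_b^*)$, take logarithms, and use $\log(1+x)\le x$. We get
$$\log(1+\theta)\sum_bF_b(z_b^*)\le\theta\sum_bw_b(\mathcal V_b)+\theta\sum_b\sum_{z\notin\mathcal V_b}w_b(z)F_b(z)-\sum_b\log\pi(z_b^*-z_{b-1}^*).$$

The last term is nonnegative and has mean at most $C_1B$, with $C_1=C_1(d,\kappa)$. Indeed, the steps after the first have bounded mean, and $\mathbb E|z_1^*|_1\le C/\ell\le C\sqrt B$. By (3), the middle term has mean at most $B$ on $\Omega_0$. By (4), $\sum_bF_b(z_b^*)\ge B/2$ on $\Omega_0$, except with probability $2\eta$.

Choose $\theta$ so that $\log(1+\theta)=2+2(C_1+1)/\eta$. Then $\sum_bw_b(\mathcal V_b)\ge B/\theta$ on $\Omega_0$, except with probability $3\eta$.

Call $b$ *bad* if $\operatorname{osc}_b>R\ell$, or if $X_{\tau_b}$ is within $(R+1)\ell$ of a heavy top cube. This has probability at most $C/R+CR^d/M\le\eta/(2\theta)$. So at most $B/(2\theta)$ blocks are bad, except with probability $\eta$. In every other block, $\chi_b(X_{t_i})\ge w_b(\mathcal V_b)$ for all $i\in I_b$. Therefore, with probability at least $1-5\eta$, the event $\Omega_0$ holds and
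$$\mathcal A:=\frac{Kp^2}2\sum_b\sum_{i\in I_b^-}\chi_b(X_{t_i})\ge\frac{(Kp)^2B}{8\theta}.\tag{5}$$

**Step 5: the weighted moments.** Write $k_{ij}(x,y)$ for the integrand in $U_b$. It is bounded by $C\chi_b(x)1\{|x-y|\le\ell\}$. Given $X$ and $\mathcal G_b$, the observations in $U_b$ are independent, and $Y_i$ has law $p\delta_{X_{t_i}}+\Gamma$. Thus $\Gamma$ cancels from the conditional mean, which is
$$\bar U_b=p^2\sum_{i,j}\big\{k_{ij}(X_{t_i},X_{t_j})-k_{ij}(X_{t_{i-2m}},X_{t_j})-k_{ij}(X_{t_i},X_{t_{j-m}})+k_{ij}(X_{t_{i-2m}},X_{t_{j-m}})\big\}.$$

In each of the last three terms the two times differ by at least $1/8$, so the term is nonzero with probability at most $C\ell^d$. Summed over all blocks, these terms have expected norm at most $C(Kp)^2B\ell^d\le C(Kp)^2\sqrt B$.

In the first term, $X_{t_j}-X_{t_i}$ is independent of $\mathcal G_b$ and $X_{t_i}$. Hence the first terms add up to $\mathcal A\,\mathbb E\psi(Z)$, with $Z\sim N(0,\Sigma)$, plus a sum of $B$ martingale differences bounded by $C(Kp)^2$.

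It remains to bound $U_b-\bar U_b$. These are martingale differences for the filtration $\sigma(X)\vee\mathcal G_b$. Put $\bar p=p+M\ell^d$. On $\Omega_0$ we have $\int\chi_b\,d\Gamma\le(2R+3)^dM\ell^d$. Also, the ball of radius $\ell$ about any $x$ with $\chi_b(x)>0$ has $\Gamma$-mass at most $3^dM\ell^d$. So for distinct observations $Y,Y'$ in $U_b$ and fixed $x,y$, conditionally on $X$ and $\mathcal G_b$,
$$\mathbb E\|k_{ij}(Y,y)\|^2\le C\bar p,\qquad\mathbb E\|k_{ij}(x,Y')\|^2\le C\bar p\,\chi_b(x),\qquad\mathbb E\|k_{ij}(Y,Y')\|^2\le C\bar p^2 .$$

Apply Hoeffding's decomposition in the independent pairs $(Y_i,Y_{i-2m})$ and $(Y_j,Y_{j-m})$. The degenerate part has variance at most $C(K\bar p)^2$. Averaging over one pair cancels $\Gamma$ and produces a factor $p$, so the linear parts have variance at most $CK(Kp)^2\bar p$. With $\omega=\bar p/(Kp^2)$, the conditional variance of $U_b$ is therefore at most $C(Kp)^4(1+\omega)^2$.

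Combining these bounds with (5), we find that with probability at least $1-6\eta$,
$$\Big\|\mathcal A^{-1}\sum_bU_b-\mathbb E\psi(Z)\Big\|\le C(1+\omega)\sqrt{K/n}.\tag{6}$$

**Step 6: inversion.** The first coordinate of $\mathbb E\psi(Z)$ is bounded below on $\mathcal S$. As a function of $P=\Sigma^{-1}\in\mathcal S$, the map $-\Phi/2$ is the gradient of $\log\int_{|u|\le1}e^{-u^\top Pu/2}du$. The Hessian of this function in a symmetric direction $H$ is
$$\tfrac14\operatorname{Var}(Z^\top HZ\mid|Z|\le1)\ge c\|H\|^2,$$
by compactness. Since $\mathcal S$ is convex, $\Phi$ has a Lipschitz inverse. Thus (6) gives $\|\hat\Sigma-\Sigma\|\le C(1+\omega)\sqrt{K/n}$. This is trivial when the right side of (6) is not small.

For $d=1$ we have $\omega\le1+M_0$ and $\sqrt{K/n}\le C\rho$. For $d\ge2$, (1) gives $\omega\le1+\lambda4^{(1+d/2)L}\le e^{CL}$ and $K\le4^{2L+1}/p$. Since $L\le4C_2(1+1/\mu)$, the theorem follows. ∎

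#### A1.2 Proof of Theorem 2 (Lower bound)

Take $a=0$, $X_0=0$ and $\Sigma=vI$ with $v\in[1,9/8]$. If the laws of the data at $1$ and $v$ are within total variation $1/2$, then every estimator has error at least $(v-1)/2$ with probability at least $1/4$ under one of them.

**Step 1: the oracle bound.** Even with $\xi$ revealed, the relative entropy is at most $Cnp(v-1)^2$. This gives the lower bound $c\min\{1,(np)^{-1/2}\}$.

**Step 2: information in one block.** Let $G$ be uniform on a centered cube $Q$ of volume $1/g_0\ge1$, so large that $X$ leaves $Q$ before time 1 with probability at most $1/8$. It suffices to bound by $1/4$ the total variation distance for the censored data $\tilde Y$ of Lemma A.3.

Let $K\le n$ be any positive integer for which the quantity $\varrho$ of that lemma is below a small constant. Condition on $X_0$ and $X_{Kh}$. For $S\subset\{1,\dots,K-1\}$ with $|S|=\nu$, the bridge $(X_{t_i})_{i\in S}$ has density
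$$f_S^v(x)=(2\pi v)^{-\nu d/2}(Kh)^{d/2}\prod_{j=0}^{\nu}(k_jh)^{-d/2}\;e^{-\mathcal Q(x)/(2v)}.$$
Here the $k_j$ are the gaps defined in the lemma, and $\mathcal Q\ge0$ does not depend on $v$.

This formula is holomorphic in $\operatorname{Re}v>0$. For complex $v$ with $|v-1|\le1/2$ we have $|v|\ge1/2$ and $\operatorname{Re}(1/v)\ge2/3$. So Lemma A.3(ii) applies with $C_f=3^{d/2}$. The conditional density $Z_v$ of $(\tilde Y_1,\dots,\tilde Y_{K-1})$ with respect to $G^{\otimes(K-1)}$ therefore extends holomorphically in $v$. It satisfies $\mathbb E_G|Z_v|\le2$ on this disc, uniformly in the endpoints.

By Cauchy's formula, $|Z_v|$ and $|\partial_v^2Z_v|$ are bounded on $[3/4,5/4]$ by a random variable $N$ with $\mathbb E_GN\le C$. We now use positivity, as in Glaeser (1963). For real $|v-1|\le1/8$ and $0\le t\le1/8$, Taylor's formula gives
$$0\le Z_v-t|\partial_vZ_v|+Nt^2/2 .$$
Taking $t=\sqrt{Z_v/N}/8$ yields $|\partial_vZ_v|\le9\sqrt{NZ_v}$. This also holds at zeros of $Z_v$, where the derivative vanishes. Hence
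$$\mathbb E_G(\sqrt{Z_v}-\sqrt{Z_1})^2\le C(v-1)^2.\tag{7}$$

**Step 3: all blocks.** Extend the sample to a multiple of $K$, and reveal $X_{t_i}$ at all multiples $i$ of $K$. Observations at those indices then carry no further information. Given the revealed values, the blocks are independent. Each block contributes (7) to the squared Hellinger distance, and each revealed Gaussian increment contributes at most $C(v-1)^2$. The total is at most $C(v-1)^2n/K$, which gives the lower bound $c\sqrt{K/n}$.

**Step 4: choice of $K$.** For $d=1$ we have $\varrho=2g_0^{-1}p^2\sqrt{Kn}$. Take $K=\min\{n,\lfloor c/(np^4)\rfloor\}$. If $K\ge1$, we obtain the bound $c\min\{1,(np^2)^{-1}\}$. Otherwise $(np^2)^{-1}\le Cn^{-1/2}$, and Step 1 suffices.

For $d\ge2$ we have
$$\varrho=g_0^{1-q}\,\frac\mu\delta\Big(\frac{Kp}\mu\Big)^{\delta}.$$
Take $\delta=C_3\mu$ and $K=\min\{n,\lfloor(\mu/p)e^{1/\delta}\rfloor\}$. Then $\varrho\le e/(g_0C_3)$, which is small for large $C_3$. When $\mu$ is below a small constant, $\delta\le1/2$ and $K\ge\min\{n,e^{1/(2\delta)}/p\}$, so Step 3 gives the claim. For larger $\mu$, Step 1 suffices. ∎

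#### A1.3 Proof of Theorem 3 (Breakdown threshold)

Under the stated conditions, $\rho(C)\to0$ for every $C$. For $d\ge2$ this holds because $1/\mu=o(\log n)$ and eventually $np\ge n^{1/(d+2)}$. Theorem 1, with $\eta$ tending to zero slowly, proves sufficiency. Necessity for $d=1$ follows from Theorem 2.

Let $d\ge2$. We first record that, with $\delta=1/\log(1/h)$ and $\delta'=2\delta/(d+2)$,
$$\frac{p^q}{\delta h}=\frac{\mu^{1-\delta'}h^{-\delta'}}{\delta}\le2e\,\{\mu\log(1/h)\}^{1-\delta'}.\tag{8}$$

Suppose $\mu\log n$ is bounded along a subsequence. Let $a=0$, let $X_0$ be uniform on the unit ball, and compare $\Sigma=I$ with $\Sigma=2I$. Let $G$ be uniform on a small centered cube $Q$, so that $g_0^{1-q}\le g_0^{-1/d}$. By (8), we can fix $Q$ so that $\varrho$, with $K=n$, is small along the subsequence.

Put $H=1\{X_t\in Q\text{ for all }t\le1\}$. Under both hypotheses $\mathbb EH$ is a positive constant, and $Y=\tilde Y$ on $\{H=1\}$. The corresponding $f_S$ are bounded by the densities of $(X_{t_i})_{i\in S}$, so Lemma A.3(i) and (iii) apply. Since $\delta\to0$, the measure $\mathbb E[H;Y\in\cdot\,]$ is within $o(1)$ of $(\mathbb EH)G^{\otimes n}$ in total variation.

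Both laws of the data thus dominate a fixed positive multiple of $G^{\otimes n}$, up to $o(1)$. No test between them has errors tending to zero, so no estimator is uniformly consistent. ∎

#### A1.4 Proof of Theorem 4 (Efficient drift estimation)

**Step 1: tuning.** Put $\zeta=1/(d+2)-\gamma$ and $p_*=\{C_*h/\log(1/h)\}^{d/(d+2)}\le p$. Let $k_0$ be the smallest scale with $k_0\ge1/p_*$. Let $L$ be the largest power of four with $L\le\zeta\log_4(1/h)$. Fix $A$ so that the event of Lemma A.1 has probability at least $0.9$.

For small $h$ we have $k_0\ge4^L$ and $\lambda^{2/d}\le16M^{2/d}\log(1/h)/C_*$. So Lemma A.2 applies when $C_*$ is large. With $N=\lceil\log^2(1/h)\rceil$, we also have $N\ell=o(h^\gamma)$.

Cut the whole sample into blocks, and flag top cubes without a mask. By (B1), (B2) and Gronwall's inequality, suprema of $|X|$ over unit intervals have uniformly bounded moments. So $\sup_{t\le T}|X_t|\le h^{-\gamma/2}$ with probability tending to one. On this event $|a(X_t)|\ell\le1$, and the drift moves $X$ by at most $\sqrt{kh}$ in any $k\le K$ steps.

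**Step 2: recovering the path.** A *track* on a window of $N$ consecutive blocks is a sequence of top cubes $z_1,\dots,z_N$, one per block, such that $|z_1|_\infty\le1/h$, $\sum_j|z_{j+1}-z_j|_1\le C_4N$, and at least half of the cubes are flagged.

The events of Lemma A.1 are independent across blocks, and so are the flags given $X$. By Lemma A.2(ii) and Chernoff's bound, at least half of the blocks in a window have a flagged visited cube, except with probability $2e^{-cN}$. The Brownian oscillations over the blocks, divided by $\ell$, are i.i.d. with Gaussian tails. Their sum is at most $CN$, except with probability $e^{-cN}$. There are at most $h^{-2}$ windows. So for large $C_4$, with probability tending to one, every window has a track and $X$ oscillates by at most $CN\ell$ on it.

The number of sequences with given $z_1$ and total displacement at most $C_4N$ is at most $e^{C_4N}(\sum_{j\in\mathbb Z}e^{-|j|})^{dN}\le(3^de^{C_4})^N$. By Lemma A.2(i) and (B3), the expected number of tracks made only of unvisited cubes is at most
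$$h^{-2}(3/h)^d(2\cdot3^de^{C_4})^NL^{-N/2}\to0 .$$
Hence, with probability tending to one, every track contains a visited cube and so stays within $CN\ell$ of $X$.

For each $t$, choose a window containing $t$, or the last window if there is none. Let $\hat X_t$ be the center of the first cube of a track on that window, or $0$ if no track exists. This proves the first claim.

**Step 3: estimating $\beta$.** Put $\Delta=T/\lceil Th^{-\gamma}\rceil\sim h^\gamma$, $x_j=X_{j\Delta}$ and $\hat x_j=\hat X_{j\Delta}$. Then $\max_j|\hat x_j-x_j|=O_P(\Delta)$ and $\sum_j|x_{j+1}-x_j|=O_P(T/\sqrt\Delta)$. It follows that
$$\check\Sigma=T^{-1}\sum_j(\hat x_{j+1}-\hat x_j)(\hat x_{j+1}-\hat x_j)^\top\xrightarrow{P}\Sigma .$$
Let $\hat\beta$ solve the linear equation
$$\sum_ja_1(\hat x_j)^\top\check\Sigma^{-1}\big\{\hat x_{j+1}-\hat x_j-\Delta a_0(\hat x_j)-\Delta a_1(\hat x_j)\hat\beta\big\}=0 .$$

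For every Lipschitz scalar function $\varphi$, we claim that
$$\sum_j\varphi(\hat x_j)\{\hat x_{j+1}-\hat x_j-\Delta a(\hat x_j)\}=\int_0^T\varphi(X_t)\Sigma^{1/2}dW_t+O_P(T\sqrt\Delta).$$
Replacing $\hat x_j$ by $x_j$ inside $\varphi$ and $a$ costs $O_P(T\sqrt\Delta)$. By summation by parts, so does the replacement in the increments. Discretizing the drift integral costs the same, and discretizing the stochastic integral costs $O_P(\sqrt{T\Delta})$.

Since $T\Delta\to0$, the remainder is $o_P(\sqrt T)$. By ergodicity, $(\Delta/T)\sum_ja_1(\hat x_j)^\top\check\Sigma^{-1}a_1(\hat x_j)\to\mathcal B$ in probability. Applying the claim to the entries of $a_1$ gives
$$\sqrt T(\hat\beta-\beta)=\mathcal B^{-1}T^{-1/2}\int_0^Ta_1(X_t)^\top\Sigma^{-1/2}dW_t+o_P(1).$$
The continuous-path maximum likelihood estimator has the same expansion. The martingale central limit theorem completes the proof. ∎

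#### A1.5 Proof of Theorem 5 (Sharpness for the drift)

Let $u\ne0$, put $e=u/|u|$, and consider $\beta=be$ with $|b|\le1$. Fix $\tau\ge1$ and let $K=\lceil\tau/h\rceil$. Extend the sample to a multiple of $K$, and reveal $X_{t_i}$ at all multiples $i$ of $K$, including $0$.

The full-path model is a Gaussian shift. Its score is $2e^\top(X_0-\beta)$ plus the sum of the block increments of $e^\top W$. The score of the observed experiment is the conditional expectation of this score given the data. By the Markov property, the block contributions are martingale differences. The Fisher information is therefore
$$I(b)=2+\lceil n/K\rceil\,\mathbb E\big(\mathbb E[\zeta\mid\mathcal D]\big)^2,$$
where $\zeta=e^\top W_{Kh}$, $\mathcal D_0=\sigma(X_0,X_{Kh})$ and $\mathcal D=\mathcal D_0\vee\sigma(Y_1,\dots,Y_{K-1})$.

Gaussian regression gives $\mathbb E(\mathbb E[\zeta\mid\mathcal D_0])^2=2\tanh(Kh/2)\le2$. We show that
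$$\mathbb E[\zeta\mid\mathcal D]-\mathbb E[\zeta\mid\mathcal D_0]\to0\quad\text{in }L^2,\text{ uniformly in }|b|\le1.\tag{9}$$
By truncating $\zeta$, it suffices to prove that $\mathbb E[H\mid\mathcal D]\to0$ in $L^1$, uniformly over path functionals with $|H|\le1$ and $\mathbb E[H\mid\mathcal D_0]=0$.

Let $V(t)=(1-e^{-2t})/2$, which is comparable to $t$ on $[0,\tau+1]$. Given $\mathcal D_0$, each coordinate of $(X_{t_i})_{i\in S}$ is Gaussian with covariance determinant $\prod_jV(k_jh)/V(Kh)$. So Lemma A.3(ii) applies conditionally, with $C_f$ depending only on $d$ and $\tau$.

Take $\delta=1/\log(1/h)$. For any fixed cube $Q$, (8) shows that $\varrho\to0$. By Lemma A.3(i) and (ii),
$$\mathbb E\big|\mathbb E[H\mid\mathcal D]\big|\le(C\varrho)^{1/q}+2\,\mathbb P(X_t\notin Q\text{ for some }t\le\tau+1).$$
Letting $h\to0$ and then enlarging $Q$ proves (9).

Eventually, then, $I(b)\le5+3T/\tau$. The total variation distance in the theorem is at most $\frac12\int_0^{|u|/\sqrt T}\sqrt{I(b)}\,db$, whose upper limit is at most $|u|/\sqrt\tau$. Now let $\tau\to\infty$. ∎

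### A2 Some Lemmas with Proofs

**Lemma A.1 (Box counting).** On a block, let $X$ equal $\Sigma^{1/2}W$, with $\Sigma\in\mathcal S$, plus a process that oscillates by at most $\sqrt{kh}$ over any $k\le K$ steps. For $A\ge C(d,\kappa)$, there is an event of probability at least $1-C/A^2$, determined by the increments of $W$ on the block, on which the points $(i,X_{t_i})$ meet at most $AK/k$ boxes of each scale $k\le K$.

*Proof.* A run of length $k$ meets at most $(3+\operatorname{osc}/\sqrt{kh})^d$ cubes, where $\operatorname{osc}$ is the oscillation of $\Sigma^{1/2}W$ on the run. These $K/k$ bounds are independent and have bounded second moments. By Chebyshev's inequality, their sum exceeds $AK/k$ with probability at most $Ck/(A^2K)$. Sum over the scales. ∎

**Lemma A.2 (Witnesses).** Let $d\ge2$, $k_0\ge4^L$ and $\lambda=Mk_0(k_0h)^{d/2}$. There is $C_0=C_0(d,A)$ such that the following hold on a block whenever $L\ge C_0(1+\lambda^{2/d})$.

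(i) Suppose each index independently carries at most one point, which falls in any cube $D$ in use with probability at most $M\operatorname{vol}(D)$. Then a given top cube contains a witness with probability at most $1/L$.

(ii) Consider at least $K/2$ deterministic points with distinct indices, which meet at most $A4^{L-x}$ boxes of each height $x$. Retain them independently, each with probability at least $1/k_0$. Then the retained points contain a witness with probability at least $1-e^{-L}$.

*Proof of (i).* A level-$s_*$ cluster is a binary tree with $r$ leaves and a height at each of its $r-1$ internal nodes. At every such node, the first leaf of the right subtree shares a box of that height with the first leaf of the left subtree. These constraints form a tree on the leaves.

A box of height $x$ contains at most $\lambda4^{(1+d/2)x}$ points in expectation. Fix the heights, with score $\sigma$, and integrate out the leaves from last to first. The expected number of such clusters in the top cube is at most $\lambda^r4^{(1+d/2)(L-\sigma)}$. There are at most $(3L)^r$ choices of heights. The expected number of witnesses is thus at most
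$$(3L\lambda)^r(4L^5y_0^{-r})^{1+d/2}=(4L^5)^{1+d/2}\big\{3(8/c_0)^{1+d/2}\lambda L^{-d/2}\big\}^r .$$
For large $C_0$ the expression in braces is at most $1/4$. Since $r\ge(\log_4L)^2$, the bound is at most $1/L$.

*Proof of (ii).* By thinning, assume that the retention probability is $1/k_0$. Give a cluster of score $\sigma$ the *weight* $4^\sigma$, and put $\Lambda=(3L)^r$. A box of height $x$ contains at most $4^x$ retained points in expectation. The counting argument of (i) therefore shows, for $s\le s_*$, that
$$\mathbb E[\text{total weight of the level-}s\text{ clusters in a box of height }x]\le\Lambda4^x.\tag{10}$$

Define
$$D_s=L4^{-s},\qquad\mathcal W_s=[L-D_s,\ L-\tfrac78D_s],\qquad H_0=-L,\qquad H_s=L-6D_s\quad(s\ge1).$$
Since $D_s\ge L/r^2$ and $r\le2(\log_4L)^2$, the following hold for large $L$ and all $s\le s_*$:
$$D_s/128\in\mathbb N,\qquad c_0D_s\ge2,\qquad4^{D_s/5}\ge4AL\Lambda,\qquad L\le\sigma_*\le L+D_s.\tag{11}$$

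The *cells* of level 0 are the single points. The cells of level $s\ge1$ are the boxes of height $H_s$. For each cell $c$ of level $s$ we construct a variable $V_s(c)$ with these properties:

- It depends only on the points retained in $c$.
- It is either zero or the weight of a level-$s$ cluster in $c$. The score of that cluster lies in $\mathcal W_s$ if $s<s_*$, and equals $\sigma_*$ if $s=s_*$.
- $\sum_c\mathbb EV_s(c)\ge4^Lb_s$, where
$$b_0=\tfrac12,\qquad b_{s+1}=c_0D_sb_s^2\quad(s+1<s_*),\qquad b_{s_*}=c_0b_{s_*-1}^2/L^2 .$$

By (11), $b_s\ge1/2$ for $s<s_*$. Let $V_0(c)$ be the indicator that the point $c$ is retained. Now suppose $V_s$ has been constructed, and write $D=D_s$.

*Choice of heights.* If $s+1<s_*$, one of sixteen subintervals $[\alpha,\alpha+D/128]$ of $\mathcal W_s$ carries at least $1/16$ of $\sum_c\mathbb EV_s(c)$. Let $V'(c)$ equal $V_s(c)$ when its score is in this subinterval, and zero otherwise. Let $\mathcal X$ be the set of integers in
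$$[\,2\alpha-(L-D/4)-D/64,\ \ 2\alpha-(L-D/4)\,].$$
Then $|\mathcal X|\ge D/64$ and $\mathcal X\subset[L-\frac95D,\,H_{s+1}]$. Joining two of the selected clusters at a height in $\mathcal X$ gives a score in $\mathcal W_{s+1}$.

If $s+1=s_*$, select instead one score $\alpha\in\mathcal W_s$ that carries at least $1/L$ of the sum, and define $V'$ accordingly. Take $\mathcal X=\{2\alpha-\sigma_*\}$, which lies in $[L-3D,H_{s+1}]$. Note that $s\ge1$ here.

In both cases every $x\in\mathcal X$ satisfies $H_s+D/5\le x\le H_{s+1}$. Put $u(c)=\mathbb EV'(c)$ and $\bar u=\sum_cu(c)$. Then $\bar u\ge4^Lb_s/16$ in the first case and $\bar u\ge4^Lb_s/L$ in the second. In particular $\bar u\ge4^L/(2L)$.

*Joining clusters.* Let $\mathcal C$ be a cell of level $s+1$. Suppose exactly two of its subcells $c,c'$ have $V'\ne0$, and that they share a box of some height in $\mathcal X$. With $x$ the least such height, set $V_{s+1}(\mathcal C)=V'(c)V'(c')4^{-x}$. In all other cases set $V_{s+1}(\mathcal C)=0$.

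A nonzero $V'$ is at least $4^{L-D}$. By (10) and (11), the expected number of nonzero subcells of $\mathcal C$ is at most $\Lambda4^{-D/2}\le1/2$. So for any given pair of subcells, all the others vanish with probability at least $1/2$, independently of that pair. Also, the first term of a geometric series of ratio $1/4$ is at least $3/4$ of its sum. Writing $u(Q)=\sum_{c\subset Q}u(c)$, we obtain
$$\sum_{\mathcal C}\mathbb EV_{s+1}(\mathcal C)\ge\frac3{16}\sum_{x\in\mathcal X}4^{-x}\Big\{\sum_{Q\text{ of height }x}u(Q)^2-\sum_cu(c)^2\Big\}.$$

By Cauchy–Schwarz and the bound on the number of boxes, $\sum_Qu(Q)^2\ge\bar u^24^{x-L}/A$. Moreover $u(c)\le\Lambda4^{H_s}$: this is (10) for $s\ge1$, and follows from $k_0\ge4^L$ for $s=0$. Hence, by (11),
$$\sum_cu(c)^2\le\bar u\,\Lambda4^{H_s}\le\bar u^24^{x-L}/(2A).$$
It follows that
$$\sum_{\mathcal C}\mathbb EV_{s+1}(\mathcal C)\ge\frac{3|\mathcal X|\,\bar u^2}{32A\,4^L}\ge4^Lb_{s+1},$$
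which completes the induction.

*Conclusion.* The numbers $y_s=c_0D_sb_s/4$ start at $y_0=c_0L/8$ and satisfy $y_{s+1}=y_s^2$ for $s+1<s_*$. Thus $b_{s_*-1}\ge y_0^{r/2}/(c_0L)$ and $b_{s_*}\ge y_0^r/L^4$. The events $\{V_{s_*}(\mathcal C)\ne0\}$ are independent, and their probabilities sum to at least $4^{L-\sigma_*}b_{s_*}\ge L$. So at least one of them occurs, except with probability $e^{-L}$. ∎

For the last lemma, let the outliers be i.i.d. with law $G$ and independent of $X$. Suppose $G$ has a density $g$ with $g\ge g_0>0$ on a cube $Q$. Define the *censored data* by $\tilde Y_i=X_{t_i}$ if $\xi_i=1$ and $X_{t_i}\in Q$, and $\tilde Y_i=O_i$ otherwise.

Given complex functions $f_S$ on $(\mathbb R^d)^S$, indexed by nonempty sets $S=\{i_1<\dots<i_\nu\}$, put
$$\tilde f_S=\prod_{i\in S}(\mathrm{Id}-\mathbb E_i)\Big[f_S\prod_{i\in S}\frac{1_Q(y_i)}{g(y_i)}\Big],\qquad\Xi=\sum_{S\ne\emptyset}p^{|S|}\tilde f_S,$$
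where $\mathbb E_i$ integrates $y_i$ against $G$. For an integer $K\ge1$, write $i_0=0$, $i_{\nu+1}=K$ and $k_j=i_{j+1}-i_j$. Take $\delta\in(0,1/2]$, with $\delta=1/2$ if $d=1$, and set
$$q=1+\frac2d(1-\delta)\in(1,2],\qquad\varrho=g_0^{1-q}\,\frac{p^q(Kh)^\delta}{\delta h}.$$

**Lemma A.3 (Likelihood expansion).**

(i) Let $H$ be a bounded functional of $X$, and let $f_S$ be the density of $\mathbb E[H;(X_{t_i})_{i\in S}\in\cdot\,]$. Then $\mathbb E[H;\tilde Y\in\cdot\,]$ has density $\mathbb EH+\Xi$ with respect to the product of copies of $G$.

In (ii) and (iii), suppose that $\int|f_S|\le C_f^\nu$ with $C_f\ge1$, and that $\varrho\le1/(16C_f^2)$. The constant $C$ depends only on $C_f$.

(ii) If $S$ ranges over subsets of $\{1,\dots,K-1\}$ and $\sup|f_S|\le C_f^\nu(Kh)^{d/2}\prod_{j=0}^\nu(k_jh)^{-d/2}$, then $\mathbb E_G|\Xi|^q\le C\varrho$.

(iii) If $Kh=1$, $S$ ranges over subsets of $\{1,\dots,K\}$ and $\sup|f_S|\le C_f^\nu\prod_{j=1}^{\nu-1}(k_jh)^{-d/2}$, then $\mathbb E_G|\Xi|^q\le C\delta\varrho$.

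*Proof.* Given $X$, the $\tilde Y_i$ are independent with laws $G+p1_Q(X_{t_i})(\delta_{X_{t_i}}-G)$. Expanding the product, multiplying by $H$ and averaging over $X$ gives (i).

For the moment bounds we follow von Bahr and Esseen (1965). For real $x,y$ and $1<q\le2$,
$$|x+y|^q\le|x|^q+q|x|^{q-1}\operatorname{sgn}(x)\,y+2|y|^q.$$
Consider a real sum $\sum_S\phi_S$, with a constant term allowed, in which each $\phi_S$ is centered in each of its variables. Split it according to whether $S$ contains the last index. The $q$th moment is at most that of the first part plus twice that of the second. With the last variable fixed, both parts are sums of the same kind. Induction gives $\mathbb E|\sum_S\phi_S|^q\le\sum_S2^{|S|}\mathbb E|\phi_S|^q$.

Each operator $\mathrm{Id}-\mathbb E_i$ has norm at most 2 on $L^q$. Treating real and imaginary parts separately, we get
$$\mathbb E_G|\Xi|^q\le2\sum_{S\ne\emptyset}(8p^qg_0^{1-q})^{|S|}\,(\sup|f_S|)^{q-1}\int|f_S| .$$
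Now $(q-1)d/2=1-\delta$, and $\sum_{k\le K}(kh)^{\delta-1}\le(Kh)^\delta/(\delta h)$.

In (ii), the largest of the $\nu+1$ gaps is at least $K/(\nu+1)$. Its factor absorbs $(Kh)^{1-\delta}$ at a cost of at most $\nu+1$. Summing over its position and over the other $\nu$ gaps gives the bound $2\sum_{\nu\ge1}(\nu+1)^2(8C_f^2\varrho)^\nu\le C\varrho$.

In (iii), the first index has $K=\delta\cdot(\delta h)^{-1}$ possible values, and there are $\nu-1$ gaps. This gives the bound $2\delta\sum_{\nu\ge1}(8C_f^2\varrho)^\nu\le C\delta\varrho$. ∎
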